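\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title{Universal Solvability and Optimal Augmentation for Robot Motion Planning on Graphs in Linear Time}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Solvability and Optimal Augmentation in Linear Time}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Graph algorithms analysis}
\keywords{Robot motion planning, universal solvability, graph augmentation}
\nolinenumbers

\newcommand{\defproblem}[3]{\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\medskip}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\USOLR}{\textsc{USolR}\xspace}
\newcommand{\EAUS}{\textsc{EAUS}\xspace}
\newcommand{\VEAUS}{\textsc{VEAUS}\xspace}
\DeclareMathOperator{\opt}{opt}
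\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\miss}{miss}

\begin{document}
\maketitle

\begin{abstract}
A graph is \emph{universally solvable} for $p$ labelled robots if every placement of the robots can be turned into every other by moves into empty vertices and rotations along cycles. For a graph with $n$ vertices and $m$ edges, Dhar, Hota, Kolay, Nyati and Prasad decide this property (\USOLR) deterministically in time $\OO(p(n+m))$, and in linear time when $m\ge pn$. They also introduce the problems of making a graph universally solvable by adding edges (\EAUS), or vertices and edges (\VEAUS), and give bounds on the budgets needed.

We solve all three problems exactly in deterministic time $\OO(n+m)$, on every simple graph with $n\ge4$, connected or not. As in their definitions, any missing edge may be added at unit cost. One run of our algorithm computes the minimum number of new edges for all $p\in\{2,\dots,n\}$ together; \USOLR asks whether one of these numbers is zero. For a given $p$, we find an optimal edge set and the whole trade-off between new vertices and new edges within the same time.

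Finally, we determine the largest number of edges that a connected graph with $n\ge4$ vertices can require. It is $\lceil\frac12\lfloor\frac{n-1}{n-p+1}\rfloor\rceil$ for $2\le p<n$ and $\lceil n/2\rceil$ for $p=n$.
\end{abstract}

\section{Introduction}\label{sec:intro}
When many robots share a workspace, the layout decides whether they can get past one another. The usual discrete model is an undirected graph $G(V,E)$ with $p$ labelled robots on distinct vertices. A robot may move to an empty neighbouring vertex, and the robots on a fully occupied cycle may advance around it together. Two robots may not cross on an edge.

In a warehouse, the layout is fixed long before the tasks are known. Its designer therefore wants \emph{every} rearrangement of the fleet to be possible. Dhar, Hota, Kolay, Nyati and Prasad~\cite{dhar} call such a graph universally solvable for $p$ robots, and denote the recognition problem by \USOLR. Their main result is a deterministic algorithm that takes time $\OO(p(|V|+|E|))$ if $|E|<p|V|$, and linear time otherwise. On sparse graphs with many robots this bound is quadratic.

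A negative answer leaves the designer with further questions. How many lanes must be built, and where? How does this number depend on the size of the fleet? Can a few extra parking places replace many lanes? The augmentation problems \EAUS and \VEAUS of~\cite{dhar} formalize these questions. That paper bounds the budgets for several graph classes, gives no algorithm for finding the optimum in general, and proposes disconnected graphs for future study. We show that the optimum can be found in linear time, for disconnected graphs as well.

\subsection{Related Work}
Without rotations, the model is pebble motion on graphs. Wilson~\cite{wilson} treats $2$-connected graphs with one empty vertex, and Kornhauser, Miller and Spirakis~\cite{kms} treat the general case. Brunck and Kwan~\cite{bk} give a new proof that, apart from explicit exceptions, the number of empty vertices needed to connect all configurations is governed by the longest separating path with inner vertices of degree two.

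Yu and Rus~\cite{yurus} allow rotations and decide in linear time whether two given configurations are connected. Foerster et al.~\cite{foerster} classify the solvable graphs when every vertex is occupied. Dhar et al.~\cite{dhar} call the Yu--Rus test once, on a random configuration, to get a linear-time algorithm for \USOLR with one-sided error. Their deterministic algorithm calls it $p-1$ times.

Two recent papers identify the obstruction to routing a single robot when rotations are allowed. Di Nezza, Patel, Fagnani and Bernardini~\cite{dinezza} determine how many empty vertices a given robot needs in order to visit a given vertex. Agarwal~\cite{agarwal} defines a parameter $L(G)$ from the paths of bridges of a connected graph, and proves that every robot can always reach every vertex exactly when at least $L(G)$ vertices are empty. These results concern a fixed graph and do not prescribe where the other robots end up.

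On the augmentation side, we use the theorem of Eswaran and Tarjan~\cite{et} on making a graph $2$-edge-connected. We also adapt the greedy method for finding a best subtree with a given number of leaves, developed for the $k$-tree core problem by Peng, Stephens and Yesha~\cite{psy} and by Shioura and Uno~\cite{su}.

\subsection{Our Contributions}
Let $G$ be a simple graph with $n\ge4$ vertices and $m$ edges, not necessarily connected. Let $\opt(G,p)$ be the least number of edges whose addition makes $G$ universally solvable for $p$ robots. Our main result (\cref{thm:main}) is that each of the following takes deterministic time $\OO(n+m)$:
\begin{itemize}
\item computing $\opt(G,p)$ for all $p\in\{2,\dots,n\}$, which in particular decides \USOLR for all $p$;
\item constructing an optimal edge set for a given $p$;
\item computing, for a given $p$, the least number of edges for every number of new vertices, and hence solving \VEAUS.
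\end{itemize}
To our knowledge, no polynomial-time exact algorithm was known for \EAUS or \VEAUS, even on connected graphs.

Recognition is the easier part. For one value of $p$, two calls to the Yu--Rus test would already do, since two permutations generate the symmetric group. Optimization needs a structural description, which we give in \cref{sec:char}. It says that for graphs other than cycles, and $p<n$, Agarwal's condition characterizes universal solvability. This is the analogue with rotations of the results in~\cite{kms,bk}, and we include a short proof.

The main work is in \cref{sec:targets,sec:aug,sec:algo}. An obstructing path can be removed by putting one of its vertices on a cycle, or by attaching a side branch to its interior. Side branches are supplied by other components and by new vertices, so the two remedies compete for one budget. We reduce the choice between them to a covering problem on a forest and obtain an exact formula. The case $p=n$ has an additional parity obstruction, which we resolve separately.

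Finally, in \cref{sec:worst} we replace the bound of $p-2$ edges given in~\cite{dhar} for connected graphs by the exact worst case. For example, one edge suffices for every connected graph with $n\ge4$ whenever $p\le 2n/3+1$. Proofs of statements marked $(\star)$ are in the Appendix.

\section{Preliminaries}\label{sec:prelims}
\subparagraph*{Graph Theory.}
Input and output graphs are simple. In intermediate steps we use multigraphs, in which a loop and a pair of parallel edges count as cycles. We write $G+F$ for $G$ with the edges of $F$ added, and call these edges \emph{new}. A vertex is \emph{cyclic} if it lies on a cycle, and a \emph{bridge} is an edge on no cycle.

The \emph{pieces} of $G$ are the components left after deleting all bridges. Contracting each piece to a \emph{node} gives the \emph{bridge forest} $T$, which has one tree $T_K$ for each component $K$ of $G$. A non-cyclic vertex is a piece by itself, and we identify it with its node. A \emph{leaf} has degree exactly one. Blocks, bridges and the bridge forest can be found in linear time by depth-first search.

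If an edge of a simple graph lies on two distinct cycles, then the graph has an even cycle: its block contains three internally disjoint paths with the same ends, and two of them have equal parity. Thus a graph has no even cycle exactly when all its blocks with at least three vertices are odd cycles. A \emph{cactus} is a connected graph in which every edge lies on exactly one cycle.

\begin{proposition}[Eswaran and Tarjan~\cite{et}]\label{prop:et}
Suppose that the bridge forest of a graph has at least two nodes, of which $\lambda$ are leaves and $\iota$ are isolated. The least number of new edges, parallel edges allowed, that make the graph $2$-edge-connected is $\lceil\lambda/2\rceil+\iota$. Such edges can be found in linear time.
\end{proposition}

\subparagraph*{Motion Planning.}
A \emph{configuration} is an injective map from $\{1,\dots,p\}$ to $V$, where $2\le p\le n$. An unoccupied vertex is a \emph{hole}. We write $h=n-p$ for the number of holes.

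\subparagraph*{Valid Moves.}
A \emph{step} moves one robot to an adjacent hole. A \emph{rotation} advances all robots on a fully occupied cycle by one position. The path moves of~\cite{dhar}, which advance all robots on a path ending in a hole, are sequences of steps performed from front to back. They therefore give the same reachability relation. In particular, we can \emph{turn} any cycle, occupied or not, shifting its robots and holes by one position. All moves are reversible, and their validity does not depend on the labels.

\begin{proposition}[{Yu and Rus~\cite[Proposition 6]{yurus}}]\label{prop:yr}
On a fully occupied $2$-edge-connected graph that is not a cycle, rotations realize every even permutation of the robots.
\end{proposition}

\subsection{Problem Definition}
A graph is \emph{universally solvable} for $p$ robots if all configurations are reachable from one another. Let $G_a$ denote $G$ together with $a$ new isolated vertices. The most general of the three problems is the following.

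\defproblem{\textsc{Graph Vertex and Edge Augmentation for Universal Solvability} (\VEAUS)}{A graph $G$ with $n\ge4$ vertices, and integers $2\le p\le n$ and $\alpha,\beta\ge0$.}{Are there $a\le\alpha$ and a set $F$ of at most $\beta$ edges such that $G_a+F$ is simple and universally solvable for $p$ robots?}

\EAUS is the case $\alpha=0$, and \USOLR is the case $\alpha=\beta=0$. The augmentation problems in~\cite{dhar} require $G$ to be connected; we drop this requirement. Running times refer to the usual RAM model.

\section{Characterizing Universally Solvable Graphs}\label{sec:char}
In this section we translate universal solvability into a condition on the graph alone.

\begin{definition}
For $h\ge1$, an \emph{$h$-isthmus}, or isthmus of \emph{order} $h$, is a path $(x_1,\dots,x_h)$ whose vertices are non-cyclic and have degree at least two, and whose \emph{inner} vertices $x_2,\dots,x_{h-1}$ have degree exactly two. A multigraph is \emph{$h$-open} if it is connected and has no $h$-isthmus. It is \emph{$0$-open} if it is connected and has no bridge.
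\end{definition}

Every subpath of an isthmus is an isthmus. For connected graphs, being $h$-open is a restatement of the condition $h\ge L(G)$ of~\cite{agarwal}. Its necessity is proved there, and we repeat the counting argument for completeness.

\begin{lemma}\label{lem:necessary}
If $G$ is universally solvable for $p$ robots, then $G$ is $h$-open.
\end{lemma}
\begin{proof}
Clearly $G$ is connected. If $h=0$, no robot can cross a bridge, so there is none. Let $h\ge1$, and suppose that $I=(x_1,\dots,x_h)$ is an isthmus. The other vertices split into nonempty sets $A$ and $B$, with no edge between them, such that $A$ is attached to $I$ only at $x_1$ and $B$ only at $x_h$. No rotation involves $I$.

Suppose that a robot $r$ travels from $A$ to $B$. Consider the period from its last departure from $A$ before it first enters $B$ until that entry. While $r$ is on $x_i$, count the robots in $A\cup\{x_1,\dots,x_{i-1}\}$. No move in this period changes the count, and initially it is at most $|A|-1$. Just before $r$ enters $B$, it is on $x_h$ and $B$ holds at most $|B|-1$ robots. Hence $p\le|A|+|B|-1=p-1$, a contradiction.
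\end{proof}

For the converse, we first exchange robots along cycles. The device of parking a robot next to a cycle also appears in~\cite{yurus,bk}.

\begin{lemma}\label{lem:swap}
Let $G$ be connected and not a cycle, and let $h\ge1$. Two robots on the ends of an edge that is not a bridge can be exchanged, with all other robots returning to their places.
\end{lemma}
\begin{proof}
Call the robots $r$ and $r'$. It suffices to exchange them after some preparatory moves, since we can then undo these moves with the roles of $r$ and $r'$ interchanged.

Let $C$ be a shortest cycle through the edge. It has no chord, so it does not contain all vertices. We first create a hole at some $y\notin V(C)$ that has a neighbour $x$ on $C$. If there is a hole outside $C$, steps within its component of $G-V(C)$ achieve this. Otherwise, choose an edge $xy$ leaving $C$, turn $C$ until $x$ is a hole, and move the robot on $y$ to $x$. The robots $r,r'$ are still consecutive on $C$. Turn $C$ until $r$ is on $x$, and let $x'$ be the position of $r'$. This ends the preparation.

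Move $r$ to $y$ and $r'$ to $x$. Turn $C$ by one position so that the hole at $x'$ comes to $x$, move $r$ to $x$, and turn $C$ back. The only net change is the exchange of $r$ and $r'$.
\end{proof}

This lets us work on a spanning tree. A \emph{marked tree} is a tree with some edges marked. Its moves are steps, and exchanges of two robots on the ends of a marked edge. A vertex is \emph{active} if it is incident with a marked edge. Isthmuses of a marked tree are defined with ``active'' in place of ``cyclic''.

\begin{lemma}\label{lem:marked}
Let $p,h\ge1$, and let $M$ be a marked tree with $p+h$ vertices and no $h$-isthmus. Then all configurations of $p$ robots on $M$ are reachable from one another.
\end{lemma}
\begin{proof}
We use induction on $p$, the case $p=1$ being clear. Let $p\ge2$, and let $v$ be the second vertex of a longest path. It has a leaf neighbour and at most one neighbour that is not a leaf. Choose a leaf neighbour $z$, with $vz$ unmarked if possible.

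Suppose that $M-z$ has an $h$-isthmus $I$. Then $v\in I$, as otherwise $I$ is an isthmus of $M$. So in $M-z$ the vertex $v$ is inactive and has degree at least two. It therefore has an unmarked edge to a leaf of $M$. By the choice of $z$, the edge $vz$ is unmarked, and $v$ is inactive in $M$. Moreover $v$ is an end of $I$, since it has at most one non-leaf neighbour. Hence $I$ is an isthmus of $M$, a contradiction.

By induction, while a robot rests on $z$, the others can be rearranged arbitrarily. Some robot can always be brought to $z$. It remains to replace the robot $r$ on $z$ by any given robot $r'$. Follow the path $z=x_0,x_1,\dots$ up to the first vertex $x_\ell$ that is active or has degree at least three. Such a vertex exists, since otherwise $M$ is an unmarked path whose $p+h-2\ge h$ inner vertices form an isthmus.

If $x_\ell$ is active, then $x_1,\dots,x_{\ell-1}$ is empty or an isthmus, so $\ell\le h$. Let $x_\ell y$ be marked; $y$ is not on the path. Put $r'$ on $y$ and holes on $x_1,\dots,x_\ell$. Move $r$ to $x_\ell$, exchange the two robots, and move $r'$ to $z$.

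Otherwise $x_1,\dots,x_\ell$ is an isthmus, so $\ell+1\le h$. Let $y,y'$ be neighbours of $x_\ell$ off the path. Put $r'$ on $y$ and holes on $x_1,\dots,x_\ell,y'$. Move $r$ to $y'$ and then $r'$ to $z$.
\end{proof}

\begin{theorem}\label{thm:char}
Let $2\le p\le n$ and $h=n-p$. A cycle is universally solvable for $p$ robots if and only if $p=2$. Any other graph is universally solvable if and only if it is $h$-open and, when $h=0$, contains an even cycle.
\end{theorem}
\begin{proof}
On a cycle, the oriented cyclic order of three robots never changes. With two robots, we turn the cycle to place the first and then walk the second to its place.

Let $G$ not be a cycle. By \cref{lem:necessary} we may assume that it is $h$-open. If $h=0$, all moves are rotations, and a rotation is an odd permutation exactly when its cycle is even. The claim follows from \cref{prop:yr}. If $h\ge1$, take a spanning tree and mark those of its edges that are not bridges of $G$. The tree contains all bridges and a spanning tree of each piece. So its active vertices are the cyclic vertices of $G$, all other vertices keep their degree, and it has no $h$-isthmus. Now apply \cref{lem:marked}, simulating each exchange by \cref{lem:swap}.
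\end{proof}

\section{Covering Isthmuses by Subtrees}\label{sec:targets}
New edges put the nodes of a subtree of the bridge forest on cycles, at a price of half an edge per leaf. In this section we measure the benefit of a subtree and find the best one with a given number of leaves.

\subsection{Repairs and targets}
Fix $h\ge1$ and a component $K$ of $G$. We regard the isthmuses of $K$ as paths in $T_K$.

\begin{definition}
A \emph{repair} of $K$ is a pair $(R,Y)$, where $R$ is a subtree of $T_K$ or is empty and $Y\subseteq V(K)$, such that every $h$-isthmus in $K$ meets $R$ or has an inner vertex in $Y$.
\end{definition}

Call $R$ \emph{full} if each of its nodes that has degree two in $T_K$ also has degree two in $R$. The empty set is full. For $t\ge2$, a subtree with at most $t$ leaves extends to a full subtree with at most $t$ leaves, by repeatedly adding a missing edge at such a node.

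An isthmus can be prolonged only through a vertex of degree two, and then in only one way. Hence every isthmus with an edge lies in a unique maximal isthmus, and distinct maximal isthmuses are edge-disjoint. In particular, they have no inner vertex in common.

We define a multiset of paths in $T_K$, called \emph{targets}. If $h\le2$, the targets are the $h$-isthmuses. If $h\ge3$, put
\[ s(\ell)=\left\lfloor\frac{\ell-2}{h-2}\right\rfloor. \]
Each maximal isthmus $P=(x_1,\dots,x_\ell)$ with $\ell\ge h$ then contributes $s(\ell)$ targets:
\begin{itemize}
\item the path $P$ itself, if $\ell=h$;
\item $\{x_1\}$, $\{x_\ell\}$ and $s(\ell)-2$ copies of $\{x_2\}$, if $\ell>h$ and $h-2$ divides $\ell-2$;
\item $s(\ell)$ copies of $\{x_2\}$, otherwise.
\end{itemize}
Let $\tau_K$ be the number of targets of $K$. Note that $\tau_K\le|V(K)|$.

\begin{lemma}\label{lem:targets}
Let $R$ be full, and let $d$ be the number of targets of $K$ disjoint from $R$. If $h\le2$, then $(R,Y)$ is a repair if and only if $d=0$. If $h\ge3$, the least size of a set $Y$ for which $(R,Y)$ is a repair is $d$. Such a set, consisting of vertices of degree two, can be found in linear time.
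\end{lemma}
\begin{proof}
For $h\le2$, an $h$-isthmus has no inner vertex. Let $h\ge3$. We can treat each maximal isthmus $P$ of order $\ell\ge h$ separately. Since $R\cap P$ is connected and $R$ is full, $R\cap P$ is empty, one end of $P$, or all of $P$.

In the first case, $Y$ must contain one of every $h-2$ consecutive inner vertices of $P$. This takes exactly $s(\ell)$ vertices, namely every $(h-2)$-th one. In the second case, the same argument for $P$ without that end gives $s(\ell-1)$. This is $s(\ell)-1$ if $h-2$ divides $\ell-2$, and $s(\ell)$ otherwise. In the third case no vertex is needed. Each time, the result is the number of targets of $P$ that $R$ misses.
\end{proof}

\subsection{Choosing a subtree greedily}
For $t\ge2$, let $\miss_K(t)$ be the least number of targets of $K$ missed by a nonempty subtree of $T_K$ with at most $t$ leaves. The following lemma adapts the method of~\cite{psy,su}. It holds for any tree and any multiset of subtrees as targets.

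\begin{lemma}[$\star$]\label{lem:greedy}
There are integers $g_1\ge g_2\ge\dots\ge0$, the \emph{gains} of $K$, such that $\miss_K(t)=\sum_{i>t-2}g_i$ for all $t\ge2$. Given the number of targets containing each node and each edge, the multiset of positive gains can be computed in time $\OO(|T_K|)$. For a given $t$, an optimal subtree can be found in time $\OO(|T_K|+\tau_K)$.
\end{lemma}

\section{Optimal Augmentation for Universal Solvability}\label{sec:aug}
Throughout this section, $G$ has $n\ge4$ vertices and $k$ components, and $0\le h\le n-2$. Let $\nu_h(G)$ be the least number of new edges, loops and parallel edges allowed, that make $G$ $h$-open. Allowing such edges does not change the optimum.

\begin{lemma}[$\star$]\label{lem:simple}
If the multigraph $G+F$ is $h$-open, then in linear time we can find $F'$ with $|F'|\le|F|$ such that $G+F'$ is simple and $h$-open. If $h\ge1$ and $G$ is not a cycle, we can also ensure that $G+F'$ is not a cycle.
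\end{lemma}

By \cref{thm:char}, it follows that $\opt(G,p)=\nu_h(G)$ whenever $h\ge1$ and $G$ is not a cycle. A cycle needs no edge if $p=2$, and one chord otherwise. Until \cref{sec:full} we assume $h\ge1$.

\subsection{From new edges to repairs and back}
Given $F$, let $x_K$ be the number of ends in $K$ of those new edges that are not bridges of $G+F$. Let $y_K$ be the number of ends in $K$ of the other new edges. Ends are counted with multiplicity. Let $R_K$ be the smallest subtree of $T_K$ whose pieces contain the ends of the first kind, empty if $x_K=0$. Let $Y_K$ be the set of ends of the second kind.

\begin{lemma}\label{lem:extract}
If $G+F$ is $h$-open, then $(R_K,Y_K)$ is a repair of $K$, and $x_K\ne1$.
\end{lemma}
\begin{proof}
Let $I$ be an $h$-isthmus in $K$. Suppose that some $v\in I$ lies on a cycle of $G+F$. This cycle uses new edges. Deleting them leaves a path in $K$ through $v$, possibly trivial, between two ends of the first kind. So $v\in R_K$. If no vertex of $I$ becomes cyclic, then an inner vertex of $I$ receives a new edge. This edge is a bridge, so the vertex is in $Y_K$. Finally, a cycle that leaves $K$ must return to it, so $x_K\ne1$.
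\end{proof}

In the other direction, we must avoid creating isthmuses.

\begin{lemma}\label{lem:nonew}
Suppose that every end $z$ of a new edge satisfies one of the following:
\begin{enumerate}
\item $z$ is cyclic in $G+F$;
\item $h\ge3$ and $\deg_G(z)\ge2$;
\item $h\ge3$, and the component of $z$ in $G$ has at most two vertices and receives just one end of a new edge.
\end{enumerate}
Then every $h$-isthmus of $G+F$ is an $h$-isthmus of $G$.
\end{lemma}
\begin{proof}
Let $I$ be an $h$-isthmus of $G+F$. If no new edge has an end on $I$, we are done. Otherwise $h\ge3$, since ends of type~1 are not on $I$. An end of type~2 has degree at least three in $G+F$. An end of type~3 is a leaf of $G+F$, or has degree two and is adjacent to a leaf. So neither type is an inner vertex of $I$. Every edge of $I$ contains an inner vertex, and hence none is new.

A vertex of type~3 on $I$ could continue along $I$ only by its new edge, so there is none. Thus all vertices of $I$ have degree at least two in $G$, and $I$ is an isthmus of $G$.
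\end{proof}

Call a component $K$ \emph{light} if $h\ge3$ and $\tau_K\le1$, and \emph{heavy} otherwise. Let $q$ be the number of light components; thus $q=0$ if $h\le2$. Each light component has an \emph{anchor} $z_K$. If $\tau_K=1$, this is a vertex of degree two such that $(\emptyset,\{z_K\})$ is a repair. If $\tau_K=0$, it is a vertex of maximum degree. The anchor has degree at least two unless $|V(K)|\le2$, and it is an inner vertex of every $h$-isthmus in $K$.

\subsection{Augmenting without new cycles}
Connectivity alone requires $k-1$ edges. We first decide when this number is enough.

\begin{lemma}\label{lem:tree}
We have $\nu_h(G)=k-1$ if and only if one of the following holds:
\begin{enumerate}
\item $k=1$ and there is no target;
\item $k\ge2$, $h=1$, there is no target, $G$ has a cycle, and no component is a single edge;
\item $k\ge2$, $h=2$, there is no target, and either $G$ has a cycle or at most one component has an edge;
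\item $k\ge2$, $h\ge3$, and $\sum_K\max(1,\tau_K)\le2k-2$.
\end{enumerate}
In these cases an optimal edge set can be found in linear time.
\end{lemma}
\begin{proof}
The case $k=1$ is immediate, so let $k\ge2$.

Suppose that $G+F$ is $h$-open and $|F|=k-1$. All new edges are bridges, so each $(\emptyset,Y_K)$ is a repair and $y_K\ge1$. If $h\ge3$, \cref{lem:targets} gives $y_K\ge\max(1,\tau_K)$, and $\sum_Ky_K=2k-2$. If $h\le2$, it shows that there is no target. If moreover $G$ is a forest, then $G+F$ is a tree. This tree has a $1$-isthmus, and it has a $2$-isthmus unless it is a star. In a subgraph of a star, at most one component has an edge. Lastly, attaching a bridge to a component that is a single edge creates a $1$-isthmus. This proves necessity.

In cases~2 and~3, each acyclic component is a single vertex or, only when $h=2$, a star. In each component choose a cyclic vertex if there is one, and a vertex of maximum degree otherwise. Join one chosen vertex $v$ to all the others, where $v$ is cyclic if possible and otherwise lies in a largest component. If $G$ is a forest, the result is a star. Otherwise, a non-cyclic vertex whose degree has changed is a leaf or, only when $h=2$, is adjacent to $v$ and to leaves alone. So no $h$-isthmus arises.

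In case~4 we have $n\ge5$. If all components have at most two vertices, join a vertex $v$ of a largest one to one vertex of each other component. In the resulting tree $v$ has degree at least three and is within distance two of all vertices, so there is no $3$-isthmus.

Otherwise, place one edge end at the anchor of each light component. In each heavy component $K$, place one end at each vertex of a repair $(\emptyset,Y)$ with $|Y|=\tau_K$ from \cref{lem:targets}. Place the rest of the $2k-2$ ends at a vertex of degree at least two. Any $k$ positive integers with sum $2k-2$ are the degrees of a tree, which can be built in linear time. So we can pair the ends to join the components in a tree. Every $h$-isthmus of $G$ receives an edge at an inner vertex, and by \cref{lem:nonew} there are no others.
\end{proof}

\subsection{Augmenting with new cycles}
The next lemma is the core of the argument. Each light component can serve as one side branch elsewhere, and all other components can be joined through a single $2$-edge-connected subgraph. We show that no other arrangement is cheaper.

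\begin{lemma}\label{lem:core}
Let $b\ge k$. Then $\nu_h(G)\le b$ if and only if there are integers $t_K\ge2$, one for each component, such that
\begin{equation}\label{eq:core}
\sum_Kt_K\le2b\qquad\text{and}\qquad\sum_K\miss_K(t_K)\le q.
\end{equation}
Given such integers, at most $b$ edges that make $G$ $h$-open can be found in linear time.
\end{lemma}
\begin{proof}
Suppose that $G+F$ is $h$-open and $|F|\le b$. We first claim that
\begin{equation}\label{eq:ports}
\sum_K\max(2,x_K)\le2b.
\end{equation}
Let $k_0$ components have $x_K=0$. Since $x_K\ne1$, the sum equals $2k_0+\sum_Kx_K$. If $k_0=k$, it is $2k\le2b$. Otherwise, deleting the new bridges from $G+F$ leaves at least $k_0+1$ components. So there are at least $k_0$ new bridges, and $\sum_Kx_K\le2(b-k_0)$. This proves the claim.

If $h\le2$, take $t_K=\max(2,x_K)$. The subtree $R_K$ has at most $x_K$ leaves and meets every target by \cref{lem:extract}, so \eqref{eq:core} holds.

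Let $h\ge3$. For light $K$ take $t_K=2$, so that $\miss_K(t_K)=0$. If all components are light, we are done. Otherwise put $e_K=x_K+y_K$. Each light component has $e_K\ge1$, because $G+F$ is connected. Together with \eqref{eq:ports}, this gives
\[ \sum_{K\text{ heavy}}e_K\le2b-q,\qquad \sum_{K\text{ heavy}}\max(2,x_K)\le2b-2q. \]
A heavy component has $e_K\ge\max(2,x_K)$, since $x_K=0$ implies $y_K\ge\tau_K\ge2$. We can therefore choose integers $t_K$ with $\max(2,x_K)\le t_K\le e_K$ and
\[ \sum_{K\text{ heavy}}t_K=\min\Bigl(\sum_{K\text{ heavy}}e_K,\ 2b-2q\Bigr). \]
The first inequality of \eqref{eq:core} follows, and so does $\sum_{K\text{ heavy}}(e_K-t_K)\le q$.

For heavy $K$, take the smallest subtree containing the $x_K$ ends of the first kind and $t_K-x_K$ ends of the second kind. Extend it to a full subtree with at most $t_K$ leaves. Together with the remaining $e_K-t_K$ ends, it is still a repair. By \cref{lem:targets}, $\miss_K(t_K)\le e_K-t_K$. This gives the second inequality.

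Conversely, assume \eqref{eq:core}. For each heavy $K$, \cref{lem:targets,lem:greedy} give a repair $(R'_K,Y'_K)$ in which $R'_K$ is nonempty and has at most $t_K$ leaves, and $Y'_K$ consists of $\miss_K(t_K)$ vertices of degree two. The sets $Y'_K$ have $d\le q$ vertices in total. Join these to the anchors of $d$ distinct light components. For each remaining light component $K$, let $R'_K$ be the node containing its anchor.

We have chosen $k-d\ge1$ subtrees $R'_K$. Let $W$ be the union of their pieces. The bridge forest of $G[W]$ consists of these subtrees. If it has $\lambda$ leaves and $\iota$ isolated nodes, then $\lambda+2\iota\le2b-2d$. By \cref{prop:et}, at most $b-d$ further edges make $G[W]$ $2$-edge-connected. If $W$ is a single piece, we instead add one loop in $W$, which is allowed because $b-d\ge1$.

The resulting multigraph is connected, has at most $b$ new edges, and all vertices of $W$ are cyclic in it. Every $h$-isthmus of $G$ meets $W$ or has received an edge at an inner vertex. By \cref{lem:nonew}, the multigraph is $h$-open.
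\end{proof}

\begin{theorem}\label{thm:formula}
Let $G$ have $n\ge4$ vertices and $k$ components, and suppose that it is not a cycle. Let $2\le p<n$ and $h=n-p$. List the gains of all components together as $\gamma_1\ge\gamma_2\ge\cdots$, and let $j\ge0$ be least with $\sum_{i>j}\gamma_i\le q$. Then
\[
\opt(G,p)=\begin{cases}k-1&\text{if a condition of \cref{lem:tree} holds},\\ k+\lceil j/2\rceil&\text{otherwise.}\end{cases}
\]
\end{theorem}
\begin{proof}
We have $\opt(G,p)=\nu_h(G)\ge k-1$, and \cref{lem:tree} describes equality. Let $b\ge k$. By \cref{lem:greedy}, choosing $t_K$ removes the $t_K-2$ largest gains of $K$ from the sum of all gains. The first inequality of \eqref{eq:core} allows $2(b-k)$ removals, and it is best to remove the largest gains overall. So \eqref{eq:core} can be satisfied exactly when $2(b-k)\ge j$.
\end{proof}

\subsection{Fully occupied graphs}\label{sec:full}
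For $h=0$, \cref{prop:et} gives $\nu_0(G)$. The augmented graph must also contain an even cycle and differ from a cycle, and this can cost another edge. For example, the only way to remove the bridges of a star with four leaves by two edges creates two triangles.

\begin{lemma}\label{lem:full}
For $n\ge4$, we have $\opt(G,n)\in\{\nu_0(G),\nu_0(G)+1\}$, and an optimal edge set can be found in linear time. The larger value occurs only if
\begin{equation}\label{eq:deficit}
2\nu_0(G)=\sum_{v\in V}\max(0,2-\deg_G(v)).
\end{equation}
\end{lemma}
\begin{proof}
By \cref{prop:et,lem:simple}, find $F$ with $|F|=\nu_0(G)\le\opt(G,n)$ such that $H=G+F$ is simple and $2$-edge-connected. If $H$ is universally solvable, return $F$. Otherwise $H$ is a cycle or has no even cycle, so it is a cactus.

By \cref{thm:char}, a $2$-edge-connected simple graph with an edge on two cycles is universally solvable. Adding any missing edge to $H$ gives such a graph, so $|F|+1$ edges suffice. We either find a solution with $|F|$ edges or show that there is none. If $F=\emptyset$ there is none, and \eqref{eq:deficit} holds. Otherwise, call a cycle of $H$ \emph{new} if it contains an edge of $F$.

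\emph{Case 1: some $uv\in F$ has $\deg_H(u)>2$.} Let $C$ be the cycle containing $uv$. Let $C'$ be another cycle through $u$, and let $u'$ be a neighbour of $u$ on $C'$. Since $u$ separates $u'$ from $v$, they are not adjacent. Replace $uv$ by $u'v$. Then $C-uv+vu'+u'u$ is a cycle that shares an edge with $C'$. The graph remains $2$-edge-connected, so we have a solution with $|F|$ edges.

From now on, all ends of edges of $F$ have degree two in $H$. As $H$ has minimum degree two, this implies \eqref{eq:deficit}.

\emph{Case 2: two new cycles $C,C'$ are vertex-disjoint.} Take edges $uv$ and $u'v'$ of $F$ on $C$ and $C'$, and replace them by $uu'$ and $vv'$. These are not edges of $H$, because $u$ and $v$ have degree two. The two cycles merge into one cycle $C^*$, and the graph remains $2$-edge-connected. A shortest path in $H$ from $C$ to $C'$, together with an arc of $C^*$, forms a second cycle sharing an edge with $C^*$. Again $|F|$ edges suffice.

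To detect this case, fix a new cycle $C$ and look for a new cycle disjoint from it. If there is none, each other new cycle meets $C$ in one vertex, and two that meet $C$ in different vertices are disjoint. So in linear time we reach either Case~2 or the following case.

\emph{Case 3: all new cycles have a common vertex $x$.} Let $N$ be their union, and let $B=N-F$. Since $H$ is a cactus and $N$ is connected, each component of $H-E(N)$ contains exactly one vertex of $N$. Thus $G$ arises from $B$ by attaching cacti with only odd cycles at single vertices.

Let $F'$ be any set of $|F|$ edges such that $G+F'$ is simple and $2$-edge-connected. By \eqref{eq:deficit}, $F'$ has the same ends as $F$, with multiplicity. Hence $B+F'$ is connected and has the same degrees as $N$, and every even cycle of $G+F'$ lies in $B+F'$.

Suppose that $N$ is a single cycle. Then $B+F'$ is a cycle of the same length. If $H=N$, then $G+F'$ is a cycle; if not, this length is odd. Either way $F'$ is not a solution.

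Suppose that there are at least two new cycles. Then $x$ is not an end of an edge of $F$, and the components of $B-x$ are paths. Call such a path a \emph{leg} if it is adjacent to $x$, and \emph{free} otherwise. The graph $B+F'$ consists of cycles meeting only at $x$, each formed by $x$, two legs and some free paths. Conversely, every grouping of this kind is realized by a set of $|F|$ edges.

If all free paths have even order and all legs have orders of equal parity, all these cycles are odd, and no $F'$ is a solution. If a free path has odd order, move it from its cycle of $N$ to another one. In the remaining situation, the two legs of each cycle of $N$ have equal parity, and two legs in different cycles have different parity. Exchange these two. Both operations create an even cycle, and $x$ has degree at least four. So we get a solution with $|F|$ edges.
\end{proof}

\section{Linear-Time Deterministic Algorithm}\label{sec:algo}
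Evaluating \cref{thm:formula} separately for each $h$ would take quadratic time. We avoid this by using the fact that few isthmuses are long.

\begin{lemma}\label{lem:allh}
In total time $\OO(n+m)$ we can compute, for every $h\in\{3,\dots,n\}$, the number $q$, the sum $\sum_K\max(1,\tau_K)$, and the sorted list of positive gains. These lists have total length $\OO(n)$.
\end{lemma}
\begin{proof}
Compute $T$ and the maximal isthmuses, and let $n_h$ be the number of those with order at least $h$. They are edge-disjoint paths in a forest, so $\sum_{h\ge3}n_h\le n$.

Fix an orientation $(x_1,\dots,x_\ell)$ of each maximal isthmus, and call $x_1,x_2,x_\ell$ \emph{$h$-terminals} if $\ell\ge h$. In each tree of $T$, keep the smallest subtree containing its $h$-terminals, and suppress the non-terminals of degree two. The resulting forest $T^h$ has at most $6n_h$ nodes. Each target becomes a node or a two-edge path of $T^h$.

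For a component with targets, this does not change $\miss_K$. Indeed, a subtree of $T^h$ expands to a subtree of $T$ with the same leaves that meets the same targets. Conversely, a full subtree of $T$ meets a target only if it contains a terminal of that target. Its terminals span a subtree of $T^h$ with no more leaves.

We build $T^3$ in linear time. We obtain $T^{h+1}$ from $T^h$ in time $\OO(n_h+1)$ by updating the terminals, pruning and suppressing. \cref{lem:greedy}, applied to the trees of $T^h$, gives the positive gains within the same time. The components absent from $T^h$ have no targets, so only their number matters. Finally, one radix sort orders all $\OO(n)$ pairs $(h,\text{gain})$, whose entries are at most $n$.
\end{proof}

We can now prove the main theorem. Pseudocode for its first part is given in the Appendix.

\begin{theorem}\label{thm:main}
Let $G$ be a simple graph, not necessarily connected, with $n\ge4$ vertices and $m$ edges. Each of the following can be done deterministically in time $\OO(n+m)$.
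\begin{enumerate}
\item Compute $\opt(G,p)$ for all $p\in\{2,\dots,n\}$. This decides \USOLR and \EAUS for every $p$.
\item Given $p\in\{2,\dots,n\}$, find $\opt(G,p)$ edges whose addition makes $G$ universally solvable for $p$ robots.
\item Given $p\in\{2,\dots,n\}$, compute $\opt(G_a,p)$ for all $a\in\{0,\dots,n\}$. Given also $\alpha$ and $\beta$, decide \VEAUS and find a solution if there is one.
\end{enumerate}
\end{theorem}
\begin{proof}
Cycles were settled after \cref{lem:simple}, so we need only treat graphs $G$ and $G_a$ that are not cycles.

For part~2, use \cref{lem:full} if $h=0$. Otherwise compute the targets, and use \cref{lem:tree} if it applies. If it does not, bucket sort the gains and find $j$. Let $t_K-2$ be the number of gains of $K$ among the first $j$, and apply \cref{lem:core} with $b=k+\lceil j/2\rceil$. Finish with \cref{lem:simple}. The result is optimal by \cref{thm:formula}, and every step takes linear time.

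For part~1, handle $h\in\{0,1,2\}$ by part~2. For each larger $h$, evaluate \cref{thm:formula} by one scan of the list from \cref{lem:allh}.

For part~3, the graph $G_a$ has $h=n+a-p$ holes, so each value of $h$ occurs at most once. Again handle $h\le2$ by part~2. For $h\ge3$, the new vertices are light components without targets. They increase each of $k$, $q$ and $\sum_K\max(1,\tau_K)$ by $a$ and add no positive gain. For $h\ge n$ there are no targets at all. Thus \cref{lem:allh}, applied to $G$, supplies all the data for \cref{thm:formula}.

For $a\ge n$ we have $h\ge n$, and \cref{lem:tree} gives $\opt(G_a,p)=k+a-1$, which increases with $a$. So the answer to \VEAUS is YES exactly when $\opt(G_a,p)\le\beta$ for some $a\le\min(\alpha,n)$. Part~2 applied to this $G_a$ gives a solution.
\end{proof}

\section{The Worst-Case Edge Budget}\label{sec:worst}
We end with the exact worst case for connected graphs. The extremal graphs are stars and subdivided stars, which also give the lower bounds in~\cite{dhar}.

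\begin{theorem}\label{thm:worst}
Let $n\ge4$. The maximum of $\opt(G,p)$ over connected graphs with $n$ vertices is
\[
\left\lceil\frac12\left\lfloor\frac{n-1}{n-p+1}\right\rfloor\right\rceil\quad\text{if }2\le p<n,
\qquad\text{and}\qquad\left\lceil\frac n2\right\rceil\quad\text{if }p=n.
\]
\end{theorem}
\begin{proof}
Let $p<n$, and put $\Lambda=\lfloor(n-1)/(h+1)\rfloor\ge1$. For the upper bound we may assume that $G$ has an $h$-isthmus, since otherwise at most one edge is needed. Let $R$ be a minimal subtree of $T$ that meets all $h$-isthmuses, and let it have $\lambda$ leaves. By \cref{prop:et}, or by adding a loop, $\max(1,\lceil\lambda/2\rceil)$ edges within its pieces make all their vertices cyclic. By \cref{lem:nonew,lem:simple}, this many edges suffice.

It remains to show $\lambda\le\Lambda$ when $\lambda\ge3$. By minimality, each leaf $z$ of $R$ is the only node of $R$ on some $h$-isthmus $I_z$. Let $e_z$ be the edge of $R$ at $z$, and let $V_z$ be the vertex set of the component of $G-e_z$ containing $I_z$. At least two edges leave $I_z$, and at most one of them is $e_z$. Hence $|V_z|\ge h+1$. The sets $V_z$ are disjoint and avoid a branching node of $R$, so $\lambda(h+1)\le n-1$.

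For the lower bound, a path needs one edge, which settles $\Lambda\le2$. If $\Lambda\ge3$, attach $\Lambda$ paths, each with at least $h+1$ vertices, to a centre. A path that receives no new edge keeps an $h$-isthmus, so $\lceil\Lambda/2\rceil$ edges are needed.

Let $p=n$. The bridge tree has at most $n-1$ leaves, so $\nu_0(G)\le\lceil n/2\rceil$. If $\opt(G,n)=\nu_0(G)+1$, then \eqref{eq:deficit} gives $2\nu_0(G)\le n-1$, and again $\opt(G,n)\le\lceil n/2\rceil$. In a star, all $n-1$ leaves need a new edge. With fewer than $\lceil n/2\rceil$ edges, this forces a perfect matching of the leaves, and then every cycle is a triangle.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that, for any simple graph with at least four vertices, the least number of new edges needed for universal solvability can be computed in deterministic linear time, for all fleet sizes at once. This contains \USOLR as the case of value zero. For a given fleet size, the same bound holds for finding the edges and for the variant with new vertices. The results cover the disconnected graphs proposed for study in~\cite{dhar}.

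Our constructions use the freedom to join any two vertices. It would be interesting to study the problem when new edges must come from a prescribed list, have different costs, or must keep the graph planar.

\appendix
\section{Deferred details of Sections~\ref{sec:targets}--\ref{sec:algo}}

\subsection{Proof of \cref{lem:greedy}}
\begin{proof}
Assume that $T_K$ has at least two nodes, the other case being trivial. Let $\hit(R)$ be the number of targets that meet a subtree $R$. Let $c(v)$ and $c(e)$ be the numbers of targets containing a node $v$ and an edge $e$. A nonempty intersection of two subtrees has one more node than it has edges, so
\[ \hit(R)=\sum_{v\in V(R)}c(v)-\sum_{e\in E(R)}c(e). \]
A path $D$ maximizing $\hit$ can thus be found in linear time, by combining at each node the best downward paths through at most two children. Extend $D$ so that its ends $r,r'$ are leaves of $T_K$.

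\emph{Some optimal subtree contains $r$.} For nodes $u,z$, let $\delta(u,z)$ be the number of targets that meet the $u$--$z$ path but avoid $u$. Let $R$ be optimal among the subtrees with at most $t$ leaves, and suppose that $r\notin R$. Let $P$ be the path from $r$ to the nearest node $y$ of $R$. A target that meets both $P$ and $R$ contains $y$, so $\hit(R\cup P)=\hit(R)+\delta(y,r)$. If $y$ has degree at most one in $R$, then $R\cup P$ has at most $t$ leaves and we are done.

Otherwise, let $u$ be the last node of $D$ on $P$, starting from $r$. There is a leaf $z$ of $R$ such that the $u$--$z$ path meets $D$ only in $u$. Indeed, if $u\ne y$, any leaf will do. If $u=y$, then $D$ uses at most one of the edges of $R$ at $y$, and we leave by another. Comparing the $r'$--$z$ path with $D$ gives $\delta(u,z)\le\delta(u,r)$. Also $\delta(u,r)\le\delta(y,r)$, since $u$ lies between $r$ and $y$.

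Delete from $R\cup P$ the path from $z$ up to, but excluding, the nearest node of degree at least three. As $y$ has degree at least three in $R\cup P$, the deleted nodes lie on the $u$--$z$ path and do not include $u$. So we lose at most $\delta(u,z)\le\delta(y,r)$ targets. The result is an optimal subtree that contains $r$ and has as many leaves as $R$.

\emph{The rooted problem.} Root $T_K$ at $r$. Let the weight of a node $v$ be the number of targets whose highest node is $v$. This is $c(v)-c(e)$ for the edge $e$ to its parent, and $c(r)$ at the root. If $r\in R$, then $\hit(R)$ is the weight of $R$. Each node with children prefers one from which a heaviest downward path starts. The preferred edges partition the nodes into \emph{chains}, and each chain is a heaviest downward path from its top. Order the chains by non-increasing weight, breaking ties in favour of higher tops, and call their weights $g_0\ge g_1\ge\cdots$, padded with zeros. These weights sum to $\tau_K$.

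Every chain not containing $r$ comes after the chain that contains the parent of its top. So the first $t-1$ chains form a subtree containing $r$ with at most $t$ leaves.

Conversely, let $R$ contain $r$ and have at most $t$ leaves. Since $r$ is a leaf of $T_K$, at most $t-1$ nodes of $R$ have no child in $R$. Partition $R$ into at most $t-1$ downward paths, continuing from each node to its preferred child if that child is in $R$, and otherwise to any child in $R$. These paths start at the tops of distinct chains, and each weighs at most as much as its chain. Thus the maximum of $\hit$ is $g_0+\dots+g_{t-2}$, and $\miss_K(t)=\sum_{i>t-2}g_i$.

The chains are found in time $\OO(|T_K|)$, and $g_0$ is the weight of the chain through $r$. Bucket sorting orders them in time $\OO(|T_K|+\tau_K)$.
\end{proof}

\subsection{Proof of \cref{lem:simple}}
\begin{proof}
Let $H=G+F$. Delete loops and surplus parallel edges to obtain a connected simple graph $H_0\supseteq G$. For each deleted edge, choose a three-vertex path of $H_0$ that contains its surviving copy or, for a loop, its vertex. Complete each chosen path to a triangle, adding no edge twice. The result $H'$ is simple and has at most as many edges as $H$. Duplicates are detected by bucket sorting, so this takes linear time.

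A bridge of $H'$ is a bridge of $H_0$ that lies in no triangle. It had no parallel copy, so it is a bridge of $H$. An isthmus of $H'$ avoids the triangles. Its vertices therefore have the same incident edges in $H$, $H_0$ and $H'$. They are non-cyclic in $H_0$ and meet no loop or parallel edge of $H$, so they are non-cyclic in $H$. The isthmus is thus an isthmus of $H$, and $H'$ is $h$-open.

Finally, let $h\ge1$, and suppose that $H'$ is a cycle but $G$ is not. Take a new edge $uv$, and let $v'$ be the other neighbour of $v$. Replace $uv$ by $uv'$. Since $n\ge4$, the result is a simple cycle with one pendant vertex, and it has no isthmus.
\end{proof}

\subsection{Pseudocode for part 1 of \cref{thm:main}}
\begin{algorithm}[H]
\caption{\hfill\textbf{Input:} a simple graph $G$ with $n\ge4$ vertices and $k$ components}
\begin{algorithmic}[1]
\If{$G$ is a cycle}
\State \Return $\opt(G,2)=0$ and $\opt(G,p)=1$ for $3\le p\le n$
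\EndIf
\State Compute $\opt(G,n)$ \Comment{\cref{lem:full}}
\State Compute the target counts and sorted gains for all $h\ge1$ \Comment{\cref{lem:greedy,lem:allh}}
\For{$h\gets1$ to $n-2$}
\If{a condition of \cref{lem:tree} holds}
\State $\opt(G,n-h)\gets k-1$
\Else
\State $j\gets$ the least $j\ge0$ with $\sum_{i>j}\gamma_i\le q$
\State $\opt(G,n-h)\gets k+\lceil j/2\rceil$
\EndIf
\EndFor
\State \Return $\opt(G,2),\dots,\opt(G,n)$
\end{algorithmic}
\end{algorithm}

\end{document}
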